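\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Ghat}{\hat{G}}
\newcommand{\Bhat}{\hat{B}}
\newcommand{\vhat}{\hat{v}}
\newcommand{\err}{\mathrm{error}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Inlier Recovery via Gaussian Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Khoo and Wang identify the inliers among $n$ pairs of Gaussian points in $\reals^d$ from the Hadamard product $H$ of two Gram matrices. Their guarantees rest on two concentration theorems, one for the spectral norm of $H-\E[H]$ and one for its row sums. We treat both with one polarization identity and the textbook bound on the norm of a Gaussian matrix. The spectral argument takes about a page and does not distinguish inliers from outliers. For $d\asymp n$ it improves the bound $n^{3/2}\log^2 n$ to the optimal order $n^{3/2}\sqrt{\log n}$. The row-sum bound for inliers follows in a few more lines. The row-sum bound originally stated for outliers is false in part of its range. We prove it wherever it is true and supply the missing term elsewhere. The order of the number of inliers needed for exact recovery is unaffected.
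\end{abstract}

\section{Introduction}

Two point sets that differ by a rotation can be aligned by a singular value decomposition \cite{AHB}, provided that the points are correctly paired. When many pairs are spurious, one first has to find the correct ones. Wu, Khoo and Wang \cite{WKW} do this with the matrix $H=(X^\top X)\circ(Y^\top Y)$, where $X,Y\in\reals^{d\times n}$ hold the two point sets. This matrix does not depend on the rotation, and its mean has a planted block on the inliers. Their main perturbation theorem states that, in a Gaussian model with $d/n=\gamma\in(0,\infty)$,
\begin{equation}\label{eq:WKW}
\|H-\E[H]\|\le C_\gamma n^{3/2}\log^2 n\qquad\text{with probability }1-o(1).
\end{equation}
Their second theorem controls the row sums of $H$.

The entries of $H$ are dependent quartic polynomials of the data. The proof of \eqref{eq:WKW} in \cite{WKW}, which is the only one we know of, divides $H$ into three blocks. The inlier block is handled by a theorem of Fan and Montanari \cite{FM}, which rests on the moment method and a comparison with a deformed GUE matrix. Each of the other two blocks needs its own argument by Gaussian interpolation, truncation and $\epsilon$-nets. General alternatives to the moment method exist for polynomial random matrices \cite{TW,BLNH} and for kernel matrices of i.i.d.\ data \cite{KRM}, and the latter has been applied to quadratic kernels in \cite{MM}. These methods combine decoupling theorems with matrix inequalities of Khintchine or Rosenthal type, and they leave auxiliary matrices whose norms must still be estimated.

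We show that $H$ needs none of this machinery. The paper makes two contributions.
\begin{itemize}
\item We prove \eqref{eq:WKW} in two steps. An algebraic identity replaces one of the four factors of $H$ by an independent copy. The resulting matrix has conditionally independent Gaussian rows, so it is dominated by a multiple of a standard Gaussian matrix. The only random matrix result we quote is the norm bound for a standard Gaussian matrix, which \cite{WKW} uses as well. We obtain the bound $C(n+d)\sqrt{d\log n}$ with probability $1-n^{-2}$, for every $d\gtrsim\log n$ and every inlier set.
\item The same two steps bound all row sums at once. This proves \cite[Theorem 2(i)]{WKW}. It also proves \cite[Theorem 2(ii)]{WKW} when the number of inliers is $O(d+\sqrt{dn})$, which is automatic for $d\gtrsim n$. We show that Theorem 2(ii) of \cite{WKW} is false without this condition.
\end{itemize}

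Both steps have precedents. The first is a quartic version of the decoupling lemma of Levina and Vershynin \cite[Lemma 3.2]{LV}, who rotate two independent Gaussian copies by $45^\circ$ to study a sample covariance matrix under a deterministic Hadamard mask. With a worse constant, it also follows from the Maurey--Pisier inequality \cite{Pisier}, whose scalar form underlies the interpolation in \cite{WKW}. The second step is the standard device of comparing Gaussian vectors by adding independent noise. Decoupling followed by Gaussian comparison is the route taken by van Handel \cite[Section 5]{vH} for sample covariance matrices. Finally, the quantity that controls our row covariances, a spectral norm times a largest inner product, appears as a gradient bound in \cite[Lemma 2]{WKW}. Our observation is that decoupling a single factor, in the whole matrix at once, is enough.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:eig} and~\ref{sec:rs} state the spectral and row-sum bounds and deduce the recovery guarantees, and Section~\ref{sec:conclusion} concludes. The complete proof of \eqref{eq:WKW} is in Appendices~\ref{app:lemmas} and~\ref{app:eig}. Appendix~\ref{app:rs} treats the row sums. Appendix~\ref{app:lower} proves two lower bounds, on which the other proofs do not depend.

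\subsection{Notation}
We write $M_i$ for the $i$-th column of a matrix $M$, and $M_A$ for the submatrix with columns in a set $A$. The symbol $\circ$ is the entrywise product, $\preceq$ is the positive semidefinite order, $\one$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random scalar, vector or matrix $W$ we put $\|W\|_q=(\E\|W\|^q)^{1/q}$, so a subscript on a norm always indicates a moment. We fix $c>0$ and assume throughout that
\[
n\ge2,\qquad d\ge c\log n.
\]
The letter $C$ stands for constants that depend at most on $c$, and $C_\gamma$ may also depend on $\gamma$.

\section{Model Setting}\label{sec:model}

We use the model of \cite{WKW}.

\begin{aspt}\label{aspt}
The set $[n]$ is partitioned into inliers $G$ and outliers $B$, and $R\in\reals^{d\times d}$ is a fixed orthogonal matrix. The pairs $(X_i,Y_i)$, $i\in[n]$, are independent, and $X_i\sim\mathcal N(0,I_d)$. For $i\in G$ we have $Y_i=RX_i$. For $i\in B$ the vector $Y_i\sim\mathcal N(0,I_d)$ is independent of $X_i$.
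\end{aspt}

Let $r=|G|/n$, which may depend on $n$. Put $X=(X_1,\dots,X_n)$, $Y=(Y_1,\dots,Y_n)$ and
\[
H=(X^\top X)\circ(Y^\top Y).
\]
Replacing $Y$ by $R^\top Y$ does not change $H$, so we take $R=I_d$ from now on. Then $(X,Y)$ is a centered Gaussian vector with the same law as $(Y,X)$. Each of $X$ and $Y$ is a standard Gaussian matrix, that is, has i.i.d.\ $\mathcal N(0,1)$ entries. The spectral bound uses nothing else about the model.

Let $g\in\{0,1\}^n$ be the indicator of $G$. Since $\E[X_jY_j^\top]=g_jI_d$, we have $\E[H_{ij}]=dg_ig_j$ for $i\ne j$. Also $\E[H_{ii}]=d^2+2dg_i$. Therefore
\begin{equation}\label{eq:mean}
\E[H]=d^2I_n+d\diag(g)+d\,gg^\top .
\end{equation}

\begin{defn}
For $0<r<1$, the error rates of a partition $[n]=\Ghat\cup\Bhat$ are
\[
\err_G=\frac{|G\cap\Bhat|}{|G|},\qquad
\err_B=\frac{|B\cap\Ghat|}{|B|},\qquad
\err_W=\frac{|G\cap\Bhat|+|B\cap\Ghat|}{n}.
\]
\end{defn}

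\section{Eigenvector Matching}\label{sec:eig}

\subsection{The Matching Rule}

Let $0<r<1$. By \eqref{eq:mean}, the unit vector $v=g/\sqrt{rn}$ is an eigenvector of $\E[H]$ with eigenvalue $d^2+d+drn$, and all other eigenvalues are at most $d^2+d$. The eigengap is thus at least $drn$. Let $\vhat$ be a leading unit eigenvector of $H$, with its sign chosen so that $\vhat^\top v\ge0$. The rule analyzed in \cite{WKW} takes $t\in(0,r^{-1/2})$ and sets
\[
\Ghat=\{i:\vhat_i\ge tn^{-1/2}\},\qquad \Bhat=[n]\setminus\Ghat .
\]

\subsection{Consistency Results}

The rule succeeds when $\|H-\E[H]\|$ is small compared with the eigengap. To bound this norm we compare $H-\E[H]$ with $(X'^\top X)\circ(Y^\top Y)$, where $X'$ is an independent copy of $X$. Given the data, the $i$-th row of the new matrix is a linear function of $X_i'$ alone.

\begin{theorem}\label{thm:eig}
Under Assumption~\ref{aspt}, with probability at least $1-n^{-2}$,
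\[
\|H-\E[H]\|\le C(n+d)\sqrt{d\log n}.
\]
In particular, for $d/n=\gamma$ the right side is at most $C_\gamma n^{3/2}\sqrt{\log n}$, and \eqref{eq:WKW} holds.
\end{theorem}

The proof is in Appendix~\ref{app:eig}. The diagonal of $H$ shows that the remaining logarithm cannot be removed, as we verify in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:eig}
Under Assumption~\ref{aspt}, if $d/n=\gamma$ and $n\to\infty$, then $\|H-\E[H]\|\ge d^{3/2}\sqrt{\log n}$ with probability $1-o(1)$.
\end{prop}

Error rates follow from Theorem~\ref{thm:eig} by the argument of \cite[Corollary 1]{WKW}.

\begin{corollary}\label{cor:eig}
Let Assumption~\ref{aspt} hold with $0<r<1$, and put $\varepsilon=C(n+d)\sqrt{\log n}/(rn\sqrt d)$. With probability at least $1-n^{-2}$, we have $\|\vhat-v\|\le\varepsilon$ and, for every $t\in(0,r^{-1/2})$,
\[
\err_G\le\frac{\varepsilon^2}{(1-t\sqrt r)^2},\qquad
\err_B\le\frac{\varepsilon^2}{t^2(1-r)},\qquad
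\err_W\le\frac{\varepsilon^2}{\min\{(r^{-1/2}-t)^2,t^2\}}.
\]
\end{corollary}

\begin{proof}
We use the Davis--Kahan theorem in the form given in \cite{YWS}. If symmetric matrices $A,\hat A$ have leading unit eigenvectors $v,\vhat$ with $\vhat^\top v\ge0$, and the top two eigenvalues of $A$ differ by $\delta>0$, then $\|\vhat-v\|\le2^{3/2}\|\hat A-A\|/\delta$. Since $\delta\ge drn$ for $A=\E[H]$, Theorem~\ref{thm:eig} gives $\|\vhat-v\|\le\varepsilon$. A misclassified inlier contributes at least $(r^{-1/2}-t)^2/n$ to $\|\vhat-v\|^2$, and a misclassified outlier contributes at least $t^2/n$. Hence
\[
|G\cap\Bhat|\,(r^{-1/2}-t)^2+|B\cap\Ghat|\,t^2\le n\varepsilon^2,
\]
which implies the three bounds.
\end{proof}

\begin{rem}
For $d/n=\gamma$ we have $\varepsilon^2=C_\gamma\log n/(r^2n)$. When $r$ is fixed, this replaces $\log^4n$ by $\log n$ in the error rates of \cite{WKW}. It also shows that $\vhat$ is consistent as soon as $|G|/\sqrt{n\log n}\to\infty$, so the inlier fraction may vanish.
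\end{rem}

\section{Row Sum Matching}\label{sec:rs}

\subsection{The Matching Rule}

Let $S_i=e_i^\top H\one$. By \eqref{eq:mean}, $\E[S_i]=d^2+d(rn+1)g_i$. The second rule of \cite{WKW} takes a threshold $T$ and sets
\[
\Ghat=\{i:S_i-d^2\ge T\},\qquad\Bhat=[n]\setminus\Ghat .
\]

\subsection{Consistency Results}

The comparison behind Theorem~\ref{thm:eig} holds in every seminorm. Applying it to the absolute value of one row sum gives the next result, proved in Appendix~\ref{app:rs}. No upper bound on $d$ is required.

\begin{theorem}\label{thm:rs}
Under Assumption~\ref{aspt}, for each $i\in[n]$, with probability at least $1-n^{-2}$,
\[
|S_i-\E[S_i]|\le\Delta:=C\sqrt{d\log n}\,\bigl(d+\sqrt{dn}+rn\bigr).
\]
\end{theorem}

For $i\in G$ this gives \cite[Theorem 2(i)]{WKW}. For $i\in B$, part (ii) of that theorem asserts that, for $\log n\lesssim d\lesssim n^2/\log n$ and large $n$,
\begin{equation}\label{eq:ii}
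\bbP\Bigl(|S_i-\E[S_i]|\le C_2\sqrt{d\log n}\,\bigl(d+\sqrt{dn}\bigr)\Bigr)\ge1-10n^{-2}.
\end{equation}
Theorem~\ref{thm:rs} implies \eqref{eq:ii} whenever $rn=O(d+\sqrt{dn})$. Outside this range the term $rn$ is needed. The proof in \cite[Appendix D]{WKW} treats the entries $H_{ij}$ with $j\in G$ as centered given $(X_i,Y_i)$. In fact they share the conditional mean $X_i^\top Y_i$, and these means add up.

\begin{prop}\label{prop:rs}
Under Assumption~\ref{aspt}, for all $n\ge n_0(c)$ and each $i\in B$,
\[
\bbP\Bigl(S_i-\E[S_i]\ge rn\sqrt{d\log n}-Cd\sqrt n\Bigr)\ge n^{-1}.
\]
\end{prop}

The proof is in Appendix~\ref{app:lower}. For large $n$ we have $n^{-1}>10n^{-2}$, so if \eqref{eq:ii} holds, its event must meet the event in Proposition~\ref{prop:rs}. This forces $rn=O(d+\sqrt{dn})$. Thus \eqref{eq:ii} holds with some constant $C_2$ \emph{if and only if} $rn=O(d+\sqrt{dn})$. For example, it fails for $|G|=\lfloor n/2\rfloor$ and $d=\lceil\sqrt n\rceil$.

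Exact recovery remains valid once the lower end of the threshold interval in \cite[Corollary 2]{WKW} is adjusted accordingly.

\begin{corollary}\label{cor:rs}
Under Assumption~\ref{aspt}, if $\Delta<T<d(rn+1)-\Delta$, then $\Ghat=G$ with probability at least $1-n^{-1}$. There is an absolute constant $C_0$ such that $T=d(rn+1)/2$ achieves this whenever
\[
d\ge C_0\log n\qquad\text{and}\qquad rn\ge C_0\sqrt{(n+d)\log n}.
\]
\end{corollary}

\begin{proof}
By a union bound, all $n$ row sums lie within $\Delta$ of their means with probability at least $1-n^{-1}$. On this event $S_i-d^2\le\Delta<T$ on $B$, and $S_i-d^2\ge d(rn+1)-\Delta>T$ on $G$. For the second claim take $c=1$. Then
\[
\frac{\Delta}{drn}=C\,\frac{(\sqrt d+\sqrt n)\sqrt{\log n}}{rn}+C\sqrt{\frac{\log n}{d}},
\]
which is less than $1/2$ when $C_0$ is large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One polarization identity reduces both concentration problems of \cite{WKW} to a matrix with conditionally independent Gaussian rows. This gives the optimal spectral bound for $d\asymp n$ and a single bound for all row sums. In that regime, both matching rules work with about $\sqrt{n\log n}$ inliers, in the senses of Corollaries~\ref{cor:eig} and~\ref{cor:rs}. Like the theorems of \cite{WKW}, our results concern Gaussian data without centering or normalization.

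\appendix

\section{Preliminary Lemmas}\label{app:lemmas}

Let $(X',Y')$ be an independent copy of $(X,Y)$, and define
\[
N=(X'^\top X)\circ(Y^\top Y).
\]

\begin{lem}\label{lem:polar}
For every seminorm $\phi$ on $\reals^{n\times n}$ and every $q\ge1$,
\[
\|\phi(H-\E[H])\|_q\le2\,\|\phi(N+N^\top)\|_q .
\]
\end{lem}

\begin{proof}
The two pairs $\frac1{\sqrt2}(X\pm X',\,Y\pm Y')$ are jointly Gaussian, centered and uncorrelated, and each has the covariance of $(X,Y)$. So the matrices $H^+$ and $H^-$ built from them are independent copies of $H$. Jensen's inequality, applied given $H^+$, yields
\[
\|\phi(H-\E[H])\|_q\le\|\phi(H^+-H^-)\|_q .
\]
Put $P=X'^\top X+X^\top X'$ and $Q=Y'^\top Y+Y^\top Y'$. Then
\[
4H^\pm=(X^\top X+X'^\top X'\pm P)\circ(Y^\top Y+Y'^\top Y'\pm Q),
\]
and subtraction gives
\[
2(H^+-H^-)=P\circ(Y^\top Y)+P\circ(Y'^\top Y')+Q\circ(X^\top X)+Q\circ(X'^\top X').
\]
The first term is $N+N^\top$. The other three arise from it by exchanging primed with unprimed letters, $X$ with $Y$, or both. These exchanges preserve the joint law, so all four terms have the same distribution. The triangle inequality finishes the proof.
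\end{proof}

A standard Gaussian $a\times b$ matrix $\Gamma$ satisfies $\bbP(\|\Gamma\|>\sqrt a+\sqrt b+s)\le2e^{-s^2/2}$ for all $s\ge0$ \cite[Corollary 5.35]{Ver}. Integrating this tail gives
\begin{equation}\label{eq:gauss}
\|\Gamma\|_q\le C\sqrt{a+b+q},\qquad q\ge1.
\end{equation}

\begin{lem}\label{lem:rows}
Let $W$ be a random $a\times b$ matrix. Suppose that, given a $\sigma$-field $\mathcal F$, its rows are independent centered Gaussian vectors with covariances $\Sigma_i\preceq\tau^2I_b$, where $\tau\ge0$ is $\mathcal F$-measurable. Then for every $q\ge1$,
\[
\|W\|_q\le C\sqrt{a+b+q}\;\|\tau\|_q .
\]
In particular, $\|W\|_q\le C\sqrt q\,\|\tau\|_q$ when $W$ is a scalar.
\end{lem}

\begin{proof}
Condition on $\mathcal F$. Let $W'$ be independent of $W$, with independent rows $\mathcal N(0,\tau^2I_b-\Sigma_i)$. Then $W+W'$ has the law of $\tau\Gamma$, and its average over $W'$ is $W$. By Jensen's inequality, $\E[\|W\|^q\mid\mathcal F]\le\tau^q\,\E\|\Gamma\|^q$. Take expectations and use \eqref{eq:gauss}.
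\end{proof}

From now on let $p=2\log n$, so that $1\le p\le C\min\{n,d\}$. By \eqref{eq:gauss},
\begin{equation}\label{eq:sizes}
\|X_i\|_q=\|Y_i\|_q\le C\sqrt d,\qquad \|X\|_q=\|Y\|_q\le C\sqrt{n+d}\qquad(1\le q\le4p).
\end{equation}
For at most $n^2=e^p$ real random variables $\xi_j$, bounding $\max_j|\xi_j|^q$ by $\sum_j|\xi_j|^q$ gives
\begin{equation}\label{eq:max}
\bigl\|\max_j|\xi_j|\bigr\|_q\le e\max_j\|\xi_j\|_q\qquad(q\ge p).
\end{equation}
Markov's inequality gives $\bbP(|\xi|>e\|\xi\|_p)\le n^{-2}$. It therefore suffices to prove the bounds of Theorems~\ref{thm:eig} and~\ref{thm:rs} in the norm $\|\cdot\|_p$.

\section{Proof of Theorem \ref{thm:eig}}\label{app:eig}

\begin{proof}
Lemma~\ref{lem:polar}, with $\phi$ the spectral norm, gives $\|H-\E[H]\|_p\le4\|N\|_p$. Let $D$ be the diagonal part of $N$.

Given $(X,Y)$, the entry $N_{ii}=(X_i'^\top X_i)\|Y_i\|^2$ is a centered Gaussian variable with standard deviation $\|X_i\|\|Y_i\|^2$. By \eqref{eq:max}, Lemma~\ref{lem:rows}, H\"older's inequality and \eqref{eq:sizes},
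\[
\|D\|_p\le C\sqrt p\;d^{3/2}.
\]

Let $M$ be $Y^\top Y$ with its diagonal set to zero, and let $\mu=\max_{i\ne j}|Y_i^\top Y_j|$. The $i$-th row of $N-D$ is $X_i'^\top X\diag(M_i)$. Given $(X,Y)$, these rows are independent centered Gaussian vectors with covariances
\[
\diag(M_i)\,X^\top X\,\diag(M_i)\preceq\mu^2\|X\|^2I_n .
\]
For $j\ne i$, the conditional law of $Y_i^\top Y_j$ given $Y_i$ is $\mathcal N(0,\|Y_i\|^2)$. So \eqref{eq:max}, Lemma~\ref{lem:rows} and \eqref{eq:sizes} give $\|\mu\|_{2p}\le C\sqrt{pd}$. Now Lemma~\ref{lem:rows} with $\tau=\mu\|X\|$ and the Cauchy--Schwarz inequality yield
\[
\|N-D\|_p\le C\sqrt n\;\|\mu\|_{2p}\,\|X\|_{2p}\le C\sqrt{pd}\,\sqrt{n(n+d)} .
\]
Adding the two bounds, we obtain $\|H-\E[H]\|_p\le C(n+d)\sqrt{pd}$.
\end{proof}

\section{Proof of Theorem \ref{thm:rs}}\label{app:rs}

\begin{proof}
Apply Lemma~\ref{lem:polar} with $\phi(A)=|e_i^\top A\one|$. We have
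\[
e_i^\top(N+N^\top)\one=X_i'^\top XY^\top Y_i+X_i^\top X'Y^\top Y_i .
\]
Given $(X,Y)$, the two terms are centered Gaussian variables with standard deviations $\|XY^\top Y_i\|$ and $\|X_i\|\|Y^\top Y_i\|$. These are at most $\|XY^\top\|\|Y_i\|$ and $\|X_i\|\|Y\|\|Y_i\|$. By Lemma~\ref{lem:rows}, H\"older's inequality and \eqref{eq:sizes},
\[
\|S_i-\E[S_i]\|_p\le C\sqrt{pd}\,\Bigl(\|XY^\top\|_{2p}+\sqrt{d(n+d)}\Bigr).
\]
Write $XY^\top=X_GX_G^\top+X_BY_B^\top$, where an empty index set contributes zero. By \eqref{eq:gauss},
\[
\|X_GX_G^\top\|_{2p}=\|X_G\|_{4p}^2\le C(d+rn).
\]
Given $Y_B$, the $d\times d$ matrix $X_BY_B^\top$ has independent centered Gaussian rows with covariance $Y_BY_B^\top\preceq\|Y_B\|^2I_d$. Since $\|Y_B\|\le\|Y\|$, Lemma~\ref{lem:rows} gives $\|X_BY_B^\top\|_{2p}\le C\sqrt{d(n+d)}$. Altogether,
\[
\|S_i-\E[S_i]\|_p\le C\sqrt{pd}\,\bigl(d+\sqrt{dn}+rn\bigr).\qedhere
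\]
\end{proof}

\section{Proofs of Propositions \ref{prop:eig} and \ref{prop:rs}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
By the Berry--Esseen theorem, the distribution function of $(\chi_d^2-d)/\sqrt{2d}$ is uniformly within $C/\sqrt d$ of that of $z\sim\mathcal N(0,1)$. Since $\bbP(z\ge\sqrt{(\log n)/2})=n^{-1/4+o(1)}$ and $d=\gamma n$, for large $n$ we have
\[
\bbP\bigl(\chi_d^2\ge d+\sqrt{d\log n}\bigr)\ge n^{-1/3}.
\]
The $n$ events $\{\min(\|X_i\|^2,\|Y_i\|^2)\ge d+\sqrt{d\log n}\}$ are independent, and each has probability at least $n^{-2/3}$. One of them therefore occurs with probability at least $1-\exp(-n^{1/3})$. For that index, using $\E[H_{ii}]\le d^2+2d$,
\[
\|H-\E[H]\|\ge H_{ii}-\E[H_{ii}]\ge2d^{3/2}\sqrt{\log n}-2d\ge d^{3/2}\sqrt{\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rs}]
Fix $i\in B$ and condition on $(X_i,Y_i)$. The entries $H_{ij}=(X_i^\top X_j)(Y_j^\top Y_i)$ with $j\ne i$ are then independent, with means $g_jX_i^\top Y_i$. By the Cauchy--Schwarz inequality, their second moments are at most $3\|X_i\|^2\|Y_i\|^2$. Chebyshev's inequality shows that, with conditional probability at least $2/3$,
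\begin{equation}\label{eq:cheb}
S_i\ge\|X_i\|^2\|Y_i\|^2+rn\,X_i^\top Y_i-3\sqrt n\,\|X_i\|\|Y_i\|.
\end{equation}
Put $z=X_i^\top Y_i/\|X_i\|$. The variables $\|X_i\|^2$, $\|Y_i\|^2-z^2$ and $z$ are independent, with laws $\chi_d^2$, $\chi_{d-1}^2$ and $\mathcal N(0,1)$. Consider the event that the first two lie in $[d,2d]$ and that $\sqrt{\log n}\le z\le2\sqrt{\log n}$. Since $d\ge c\log n\to\infty$, each of the first two conditions has probability $1/2+o(1)$. The event thus has probability $n^{-1/2+o(1)}$. On it,
\[
\|X_i\|^2\|Y_i\|^2\ge d^2=\E[S_i],\qquad X_i^\top Y_i\ge\sqrt{d\log n},\qquad\|X_i\|\|Y_i\|\le Cd .
\]
Together with \eqref{eq:cheb}, this gives $S_i-\E[S_i]\ge rn\sqrt{d\log n}-Cd\sqrt n$ with probability at least $\frac23n^{-1/2+o(1)}$, which exceeds $n^{-1}$ for large $n$.
\end{proof}

\end{document}
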